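\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\hs}[1]{\norm{#1}_{\mathrm{HS}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bv}{\mathbf{v}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Lim}{Lim}

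\title{Linear Cycle Reservoirs are Topologically Protected:\\
The Exact Tolerance of Universality to Local Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear simple cycle reservoirs (SCR) with continuous readouts are universal
approximators of fading memory filters, and their main attraction is that they
are easy to build. A device that is actually built has wrong weights and
crosstalk at every neuron. We determine which linear reservoirs, laid out on a
ring with couplings of bounded range, stay universal under static complex errors
of finite range whose operator norm does not shrink as the reservoir grows. The
threshold is an explicit number $\gamma$, the largest spectral gap of the design
that carries a nonzero winding number. For error bounds below $\gamma$, every
uniformly contractive realization of a suitable member of the design
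approximates a given target with high probability. Its input weights are random
signs independent of the errors, and only its readout is fitted. For error
bounds above $\gamma$, some errors of bounded range limit the memory of every
member to a constant, whatever input weights and readout are chosen afterwards.
Reciprocal and diagonal designs have $\gamma=0$. The SCR with cycle weight
$\lambda$, laid out once around the ring, has $\gamma=\lambda$. This is the
largest value possible at norm $\lambda$, and a design with nonnegative weights
attains it only if it has a scaled permutation with net one-way flow as a limit.
\end{abstract}

\section{Introduction}

A reservoir computer feeds a time series into a fixed recurrent system and
trains only a static map from the state to the output
\citep{Jaeger2001,Maass2002}. Since the recurrent part is never adjusted, it can
be a physical device \citep{Appeltant2011}. Such models are expressive:
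echo state networks approximate every time-invariant fading memory filter over
uniformly bounded inputs \citep{GO2018b}, and so do linear reservoirs with
polynomial readouts \citep{GO2018a}.

\citet{Rodan2011} found that very little structure is needed in practice. Their
simple cycle reservoir (SCR) joins the neurons in a one-way ring with a single
weight and uses input weights that differ only in sign. \citet{Tino2020}
analysed the features that it computes. \citet{LFT2024} used dilation theory to
prove that linear SCRs over $\C$ approximate every contractive linear reservoir
with continuous readout, and \citet{FLT2025} obtained the same over $\mathbb R$.

These theorems do not explain why one should choose a cycle. Diagonal couplings
are universal too, because diagonalizable matrices are dense and similar
couplings define the same filters. Diagonal and circulant reservoirs are indeed
both in use \citep{Pinna2026,Schlegel2026}. The case for the cycle rests on
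hardware, and there the theorems leave a gap. They concern a ring whose weights
are exactly equal and whose other couplings are exactly zero. Continuity allows
some error for each target, but gives no allowance that works for all targets
and all accuracies. A manufacturing process has one fixed tolerance.

This paper asks which reservoirs remain universal at a fixed tolerance, and how
large that tolerance can be. We answer both questions for linear reservoirs with
finite-range couplings on a ring, subject to static errors of finite range. Open
chains and strips of bounded width are included. The answer is topological. A
positive tolerance exists exactly when the coupling has a nonzero winding number
about some point outside its spectrum, in the limit of long arcs. The tolerance
then equals the largest spectral gap at such a point. The SCR is optimal.

The winding number itself is well known. For unitary couplings it is the flow of
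\citet{Kitaev2006}, see also \citet{GNVW2012}. For general couplings it is the
point-gap invariant of non-Hermitian lattices \citep{Hatano1996,Gong2018}, which
has a trace formula in the presence of disorder \citep{Claes2021} and governs
directional amplification \citep{Wanjura2020}. The benefit of one-way chains for
noisy memory was shown by \citet{Ganguli2008}. We also use limit operators
\citep{RRR2004} and the theorem of \citet{AFV1973} on quasitriangular operators.
What is new here is that this invariant decides universality, with an exact
threshold. One direction turns the trace formula into an explicit readout for a
disordered device. The other shows that no further mechanism can protect a
reservoir of this kind.

\section{The Setup}

We keep the notion of linear reservoir system from \citet{LFT2024}.

\begin{definition}
A \textbf{linear reservoir system} is a triple $R=(W,V,h)$, where $W$ is a
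complex $n\times n$ matrix with $\norm W<1$, $V$ is a complex $n\times m$ matrix
and the readout $h$ is a continuous map from $\C^n$ to a Euclidean space. On
inputs $\{\Bc_t\}_{t\in\Z_-}\subset\C^m$ with $\norm{\Bc_t}\le M$, its state and
output are
\[
\Bx_t=W\Bx_{t-1}+V\Bc_t=\sum_{j\ge0}W^jV\Bc_{t-j},\qquad \By_t=h(\Bx_t).
\]
Two systems are \textbf{$\epsilon$-close} if their outputs differ by less than
$\epsilon$ at all times, for all such inputs.
\end{definition}

The series also converges when $W$ merely has spectral radius less than one.
Next we place the neurons on a ring and describe the errors.

\begin{definition}
A matrix indexed by $\Z_n$, or an operator on $\ell^2(\Z)$, is
\textbf{$b$-local} if its $(i,j)$ entry vanishes whenever the distance between
$i$ and $j$ exceeds $b$. A \textbf{design} $\cW$ is a set of matrices of
unbounded size, all $b_0$-local and all of norm at most $\lambda$, for some fixed
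$b_0\ge1$ and $0<\lambda<1$. For $b\ge b_0$, a
\textbf{$(\delta,b)$-realization} of $W\in\cW$ is a complex $b$-local matrix $A$
with $\norm{A-W}\le\delta$.
\end{definition}

The \textbf{SCR design} is $\{\lambda P_n\}_n$, where $P_ne_j=e_{j+1}$ for
$j\in\Z_n$. Its realizations may have a different error in every cycle weight,
as well as self-loops, backward links and crosstalk up to distance $b$.

\begin{definition}\label{def.tol}
A design $\cW$ is \textbf{universal with tolerance $\delta$} if the following
holds. Let a target system $R=(W_0,V_0,h)$, an input bound $M$, numbers
$\epsilon,\eta>0$, a range $b\ge b_0$ and a number $\mu<1$ be given. Then there
is $W\in\cW$ such that, for every $(\delta,b)$-realization $A$ of $W$ with
$\norm A\le\mu$,
\[
\mathbb P\big(\text{there is a linear map $C$ such that $(A,V,h\circ C)$ is
$\epsilon$-close to $R$}\big)\ge1-\eta .
\]
Here the entries of $V$ are independent uniform signs $\pm1$.
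\end{definition}

Thus the errors are arbitrary but are fixed before the signs are drawn. The
target affects the choice of $W$ and the readout, and it does not affect the
signs. The readout may depend on $A$ and $V$, since it is trained on the finished
device.

Large members of a design are described by their local limits.

\begin{definition}\label{def.gamma}
An operator $T$ on $\ell^2(\Z)$ is a \textbf{limit} of $\cW$ if there are
$W_k\in\cW$ of sizes tending to infinity and sites $a_k$ such that
$T_{ij}=\lim_k(W_k)_{a_k+i,\,a_k+j}$ for all $i,j$. The set of limits is
$\Lim\cW$.

Let $\Pi_a$ be the projection onto the coordinates $j\ge a$. If $T$ is local and
$z$ is outside its spectrum, the \textbf{gap} and the \textbf{winding number} of
$T$ at $z$ are
\[
g(T,z)=\norm{(T-z)^{-1}}^{-1},\qquad
\nu(T,z)=-\ind\big(\Pi_a(T-z)|_{\operatorname{ran}\Pi_a}\big).
\]
The \textbf{winding gap} of the design is
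\[
\gamma(\cW)=\sup\{g(T,z):\ T\in\Lim\cW,\ \nu(T,z)\ne0\},\qquad \sup\emptyset=0 .
\]
\end{definition}

The commutator $[\Pi_a,T]$ has finite rank. Hence the compression above is
Fredholm, and its index $\dim\ker-\dim\operatorname{coker}$ does not depend on
$a$. Limits are $b_0$-local and have norm at most $\lambda$. By a diagonal
argument, $\Lim\cW$ is nonempty, invariant under translations, and compact for
entrywise convergence.

\subsection{Summary of Essential Notations}

The operator, Hilbert--Schmidt and trace norms are $\norm\cdot$, $\hs\cdot$ and
$\norm\cdot_1$. We write $\deg A$ for the degree of the minimal polynomial of
$A$, $P_F$ for the orthogonal projection onto a subspace $F$, and $S$ for the
shift $Se_j=e_{j+1}$ on $\ell^2(\Z)$. An \emph{arc} $I$ is a set of $\ell$
consecutive sites with $\ell\le n/2$. We identify it with
$\{0,\dots,\ell-1\}\subset\Z$ and write $A_I$ for the compression of $A$ to $I$.
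If $A$ is $b$-local and $\ell\ge b$, then $A_I$ is $b$-local on $\Z$. The
compression of an operator $T$ to the coordinates $j\ge0$ is $T_+$.

\section{Summary of Main Results}

The main result, Theorem~\ref{thm.main}, identifies $\gamma(\cW)$ as the
threshold. Its two halves are proved as follows.
\[
\begin{array}{ccccc}
\delta<\gamma &\xrightarrow{\ \text{Lem.~\ref{lm.stable}}\ }&
\text{long winding arcs}&
\xrightarrow{\ \text{Thms.~\ref{thm.recall}, \ref{thm.arc}}\ }&
\text{universality}\\[8pt]
\delta>\gamma &\xrightarrow{\ \text{Lem.~\ref{lm.finite}}\ }&
\text{cheap one-way cuts}&
\xrightarrow{\ \text{Thm.~\ref{thm.collapse}}\ }&
\text{bounded memory}
\end{array}
\]

If $\delta<\gamma(\cW)$, the design is universal with tolerance $\delta$. The
readout is explicit. It comes from a Cauchy formula
(Proposition~\ref{prop.cauchy}) which holds exactly for every local operator,
however disordered. Random input signs evaluate the trace in that formula.

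If $\delta>\gamma(\cW)$, there are $b$ and $D$ such that every member of the
design has a stable $(\delta,b)$-realization whose minimal polynomial has degree
at most $D$. It cannot recall its last $D+1$ inputs, even with arbitrary complex
input weights and an arbitrary readout. These realizations are strict
contractions when $\lambda+\delta<1$. The constants $b$ and $D$ come from a
compactness argument and are not explicit.

For the SCR, every $\delta<\lambda$ is tolerated, and every sufficiently large
ring works (Corollary~\ref{cor.scr}). No design of norm $\lambda$ does better,
and we describe all that do equally well (Theorem~\ref{thm.optimal}). For
translation-invariant designs, $\gamma$ is the radius of the largest disc around
which the spectral curve winds (Example~\ref{ex.symbol}).

\section{A Cauchy Formula for Local Couplings}

We first record that winding numbers are stable.

\begin{lemma}\label{lm.stable}
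Let $T,B$ be local operators with $\norm{B-T}<g(T,z)$. Then
$g(B,z)\ge g(T,z)-\norm{B-T}$ and $\nu(B,z)=\nu(T,z)$. If $\nu(T,z)\neq0$, then
$|z|+g(T,z)\le\norm T$.
\end{lemma}

\begin{proof}
The first bound follows from the Neumann series. The segment from $T-z$ to $B-z$
consists of invertible local operators, so their compressions are Fredholm with
constant index. In particular $\nu(T,w)=\nu(T,z)$ for $|w-z|<g(T,z)$. If
$|w|>\norm T$, then $T_+-w$ is invertible and $\nu(T,w)=0$. This gives the last
claim.
\end{proof}

The case $f=1$, $k=0$ of the next identity is the usual trace formula for the
index. We need it for all $f$ and $k$.

\begin{proposition}\label{prop.cauchy}
Let $B$ be a local operator, let $z$ be outside its spectrum and put
$G=(B-z)^{-1}$. For every cut $a\in\Z$, polynomial $f$ and integer $k\ge0$,
\begin{equation}\label{eq.cauchy}
\Tr\big([\Pi_a,B]\,G^{k+1}f(B)\big)=\nu(B,z)\,\frac{f^{(k)}(z)}{k!}.
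\end{equation}
\end{proposition}

\begin{proof}
Write $\Pi=\Pi_a$, $\Pi'=I-\Pi$ and $U=B-z$. On $\operatorname{ran}\Pi$ let
$X=\Pi U\Pi$ and $X'=\Pi G\Pi$. The operators $I-X'X=\Pi G\Pi'U\Pi$ and
$I-XX'=\Pi U\Pi'G\Pi$ have finite rank. Calder\'on's formula
$\ind X=\Tr(I-X'X)-\Tr(I-XX')$ gives
\[
\nu(B,z)=\Tr(\Pi U\Pi'G)-\Tr(\Pi'U\Pi G)=\Tr([\Pi,B]G).
\]

For $j\ge0$, the operator $[\Pi,B^{j+1}]=\sum_{i=0}^jB^i[\Pi,B]B^{j-i}$ has
finitely many nonzero entries and zero diagonal. Taking traces shows that
$\Tr([\Pi,B]B^j)=0$. Now write $f(w)=f(z)+(w-z)f_1(w)$ with $f_1$ a polynomial.
Then $Gf(B)=f(z)G+f_1(B)$, which proves \eqref{eq.cauchy} for $k=0$. Since
$\nu(B,z)$ is locally constant in $z$, differentiating $k$ times gives the
general case.
\end{proof}

For $z=0$ and $f(w)=w^j$, the right side of \eqref{eq.cauchy} is $\nu$ if $j=k$
and zero otherwise. So the formula singles out one power of $B$ from all the
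others. This is what a reservoir must do to recall the input of $k$ steps ago.

\section{From Winding to Universality}

Throughout this section $b\ge1$, $g>0$, $0<\mu<1$ and $|z|\le\mu$ are fixed. The
matrix $A$ is $b$-local of size $n$ with $\norm A\le\mu$, and $V$ is an
$n\times m$ matrix of independent uniform signs.

\begin{definition}
An arc $I$ of length $\ell\ge12b$ is a \textbf{$(z,g)$-winding arc} of $A$ if
there is a $b$-local operator $B$ on $\ell^2(\Z)$ with
\[
B_I=A_I,\qquad\norm B\le2,\qquad g(B,z)\ge g,\qquad\nu(B,z)\ne0 .
\]
\end{definition}

Let $\beta_{jk}=\binom jk z^{j-k}$, with $\beta_{jk}=0$ for $j<k$. This is the
$k$-th Taylor coefficient of $w^j$ at $z$. When $z=0$ it equals $1$ for $j=k$ and
$0$ otherwise.

\begin{theorem}\label{thm.recall}
Suppose that $A$ has a $(z,g)$-winding arc of length $\ell$, and let $k\ge0$.
There is a matrix $Y_k$, not depending on $V$, such that the linear readout
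$C_k=V^\top Y_k$ and its error
\[
\Delta_k=\sum_{j\ge0}\norm{C_kA^jV-\beta_{jk}I_m}
\]
satisfy
\[
(\E\Delta_k^2)^{1/2}\le\frac{12\,mb}{(1-\mu)\,g^{k+1}\sqrt\ell}+Ke^{-\ell/K},
\qquad
\E\hs{C_k}^2\le\frac{64\,mb^2}{g^{2k+2}\,\ell}.
\]
The constant $K$ depends only on $b,g,\mu,k$. For every input stream bounded by
$M$, the state of the reservoir $(A,V)$ satisfies
$\|C_k\Bx_t-\sum_j\beta_{jk}\Bc_{t-j}\|\le M\Delta_k$.
\end{theorem}

\begin{proof}
Let $B$ be as in the definition, $\nu=\nu(B,z)$ and $G=(B-z)^{-1}$. We regard an
operator supported on the arc both as an operator on $\ell^2(\Z)$ and as an
$n\times n$ matrix.

We begin by averaging over cuts. Let $J$ be the mean of $[\Pi_a,B]$ over the
integers $a\in[\ell/3,2\ell/3]$, whose number $L$ is at least $\ell/4$. Each
commutator is the difference of two blocks of rank at most $b$ and norm at most
$2$. Also $|J_{ij}|\le(b/L)|B_{ij}|$, and $J$ has at most $\ell$ nonzero rows.
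Therefore
\begin{equation}\label{eq.J}
\norm J_1\le4b,\qquad \hs J\le\frac{2b\sqrt\ell}{L}\le\frac{8b}{\sqrt\ell}.
\end{equation}
The nonzero rows and columns of $J$ lie in $[\ell/4,3\ell/4)$. Put
$s=\lfloor\ell/(6b)\rfloor$. A vector supported there stays inside the arc for
$s$ applications of $A$ or of $B$, so
\begin{equation}\label{eq.agree}
A^jJ=B^jJ\qquad(0\le j\le s).
\end{equation}
By Proposition~\ref{prop.cauchy}, $\nu^{-1}\Tr(B^jJG^{k+1})=\beta_{jk}$ for all
$j$.

Next we replace $G$ by a local operator. With $U=B-z$ we have
$g^2\le UU^*\le9$. Let $p=\lfloor s/(2k+2)\rfloor$ and
\[
G_p=\tfrac19U^*\sum_{0\le i<p}\big(I-\tfrac19UU^*\big)^i
=G\Big(I-\big(I-\tfrac19UU^*\big)^p\Big).
\]
Then $G_p$ is $2pb$-local, $\norm{G_p}\le1/g$ and
$\norm{G-G_p}\le(1-g^2/9)^p/g$. Define
\[
Y_k=\nu^{-1}JG_p^{k+1}.
\]
Since $G_p^{k+1}$ is $sb$-local, $Y_k$ is supported on the arc. For $j\le s$,
equations \eqref{eq.J} and \eqref{eq.agree} give
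\[
|\Tr(Y_kA^j)-\beta_{jk}|
\le\norm{A^jJ}_1\norm{G_p^{k+1}-G^{k+1}}
\le4b\mu^j(k+1)g^{-k-1}(1-g^2/9)^p .
\]
For $j>s$ we use $|\Tr(Y_kA^j)|\le4bg^{-k-1}\mu^j$ and
$|\beta_{jk}|\le\binom jk\mu^{j-k}$. Both $p$ and $s$ grow linearly with $\ell$,
so
\begin{equation}\label{eq.bias}
\sum_{j\ge0}|\Tr(Y_kA^j)-\beta_{jk}|\le Ke^{-\ell/K}.
\end{equation}

Finally we estimate the traces by random signs, as in \citet{Hutchinson1989}. For
any matrix $X$ and independent sign vectors $\Bv,\Bv'$,
\[
\E|\Bv^\top X\Bv-\Tr X|^2=\sum_{i<i'}|X_{ii'}+X_{i'i}|^2\le2\hs X^2,
\qquad \E|\Bv^\top X\Bv'|^2=\hs X^2 .
\]
Take $X=Y_kA^j$. By \eqref{eq.J}, $\hs X\le8bg^{-k-1}\mu^j/\sqrt\ell$. Summing
over the $m^2$ entries,
\[
\Big(\E\norm{C_kA^jV-\Tr(Y_kA^j)I_m}^2\Big)^{1/2}
\le\frac{12\,mb\,\mu^j}{g^{k+1}\sqrt\ell}.
\]
Minkowski's inequality and \eqref{eq.bias} give the bound on $\Delta_k$. The
bound on $C_k$ follows from $\E\hs{C_k}^2=m\hs{Y_k}^2$. The last statement
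follows from $\Bx_t=\sum_jA^jV\Bc_{t-j}$.
\end{proof}

The filters with coefficients $\beta_{jk}$ approximate every stable linear
filter. The argument below is the classical Laguerre expansion.

\begin{theorem}\label{thm.arc}
Let $R=(W_0,V_0,h)$ be a linear reservoir system and let $\epsilon,M>0$. There is
$K'$, depending only on $R,\epsilon,M,b,g,\mu,z$, with the following property. If
$A$ has a $(z,g)$-winding arc of length $\ell$, then with probability at least
$1-K'/\ell$ there is a linear map $C$ such that $(A,V,h\circ C)$ is
$\epsilon$-close to $R$.
\end{theorem}

\begin{proof}
The states of $R$ lie in a compact set. Choose $\rho>0$ such that $h$ changes by
less than $\epsilon$ when any point of that set moves by at most $\rho$.

Choose $r$ with $\max(|z|,\norm{W_0})<r<1$. The map
$\varphi(w)=r(w-z)/(r^2-\bar zw)$ sends the disc $|w|<r$ conformally onto the
unit disc, and $\varphi(z)=0$. On that disc we can therefore expand
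\[
w^j=\sum_{i\ge0}\alpha_{ji}\,\varphi(w)^i,\qquad|\alpha_{ji}|\le r^j ,
\]
where the bound is Cauchy's estimate. By the chain rule, $\alpha_{ji}$ is a
linear combination of $\beta_{j0},\dots,\beta_{ji}$ with coefficients that do not
depend on $j$. The spectral radius of $\varphi(W_0)$ is less than one, so
$\sum_i\norm{\varphi(W_0)^i}<\infty$. Substitute $W_0$ for $w$ and keep the terms
$i<N$. For large $N$ this gives matrices $H_0,\dots,H_{N-1}$ with
\[
M\sum_{j\ge0}\Big\|W_0^jV_0-\sum_{k<N}\beta_{jk}H_k\Big\|\le\rho/2 .
\]
Put $C=\sum_{k<N}H_kC_k$, with $C_k$ from Theorem~\ref{thm.recall}. For every
input and every time, $C\Bx_t$ differs from the state of $R$ by at most
$\rho/2+M\sum_{k<N}\norm{H_k}\Delta_k$. The second term has second moment
$O(1/\ell)$. By Chebyshev's inequality it exceeds $\rho/2$ with probability at
most $K'/\ell$.
\end{proof}

\begin{remark}
The map $C$ has $\E\hs C^2=O(1/\ell)$. Uncorrelated zero-mean noise of fixed
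variance, added to every neuron at every step, therefore contributes only
$O(1/\ell)$ to the mean square error of $C\Bx_t$. Errors in the input layer are
also harmless. Suppose that the device applies $QV$ in place of $V$, with $Q$
invertible and independent of the signs. Using $V^\top Q^{-1}Y_k$ leaves the
traces unchanged and multiplies the bound on their fluctuations by at most
$\norm Q\norm{Q^{-1}}$.
\end{remark}

A winding arc also forces a memory proportional to its length. For a scalar input
with weight vector $\Bv$, let $\kappa(A,\Bv)$ be the dimension of the span of the
vectors $A^j\Bv$. For real linear reservoirs driven by independent inputs, this
rank is the memory capacity \citep{GGO2020}.

\begin{proposition}\label{prop.memory}
If $A$ has a $(z,g)$-winding arc of length $\ell$, then $\deg A>\ell/(6b)$, and
$\E\,\kappa(A,\Bv)\ge\ell/(12b)$ for a uniform sign vector $\Bv$.
\end{proposition}

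\begin{proof}
Suppose that $f(A)=0$ and $\deg f\le s$. By \eqref{eq.agree}, $f(B)J=0$. Then
\eqref{eq.cauchy} gives $f^{(k)}(z)=0$ for all $k$, so $f=0$. Hence
$\deg A\ge s+1$.

Let $f$ now be the minimal polynomial of $A$, and let $\zeta$ be a root of
multiplicity $k_\zeta$. The polynomial $f(w)/(w-\zeta)$, evaluated at $A$, is a
nonzero matrix. It annihilates $\Bv$ with probability at most $1/2$. When it does
not, $(w-\zeta)^{k_\zeta}$ divides the minimal polynomial of $\Bv$, whose degree
is $\kappa(A,\Bv)$. Summing over the roots gives
$\E\,\kappa(A,\Bv)\ge\frac12\deg A$.
\end{proof}

\section{From Small Winding Gaps to Bounded Memory}

We now prove that errors larger than $\gamma=\gamma(\cW)$ can destroy
universality. The ring need not admit a cheap cut that stops the signal in both
directions. We show that it does admit cheap cuts that stop the signal in one
direction, of our choosing, and then we alternate the directions.

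We use the following published theorem. An operator $X$ on a separable
infinite-dimensional Hilbert space is \emph{quasitriangular} \citep{Halmos1968}
if, for each finite-dimensional subspace $F_0$ and each $\epsilon>0$, there is a
finite-dimensional $F\supseteq F_0$ with $\norm{(I-P_F)XP_F}<\epsilon$.

\begin{theorem}[\citealp{AFV1973}]\label{thm.afv}
If there is no $z\in\C$ for which $X-z$ is semi-Fredholm of negative index,
$-\infty$ included, then $X$ is quasitriangular.
\end{theorem}

Let $m_e(Y)$ be the minimum of the essential spectrum of $(Y^*Y)^{1/2}$. It is
$1$-Lipschitz in $Y$. It is positive exactly when $Y$ has closed range and
finite-dimensional kernel. For Fredholm $Y$ we have $m_e(Y)=m_e(Y^*)$. The next
lemma is a version of the index theorem of \citet{RRR2004} that keeps track of
the gap.

\begin{lemma}\label{lm.index}
If $T\in\Lim\cW$ and $m_e(T_+-z)>\gamma$, then $T_+-z$ is Fredholm of index zero.
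\end{lemma}

\begin{proof}
Put $Y=T_+-z$ and $g=m_e(Y)>0$. For every $g'<g$ there is $N$ such that
$\norm{Yx}\ge g'\norm x$ for all $x$ supported on $[N,\infty)$. Fix such a pair
with $g'>0$. For $L>N$, the operator $Y$ maps the vectors supported on $[N,L)$
injectively to vectors supported on $[0,L+b_0)$. The truncations to $[0,L+b_0)$
of the vectors in $\ker Y^*$ are orthogonal to this image, so they span at most
$N+b_0$ dimensions. As $L$ is arbitrary, $\dim\ker Y^*\le N+b_0$. Thus $Y$ is
Fredholm and $m_e(Y^*)=g$.

Let $Z$ be the Moore--Penrose inverse of $Y$, so that $ZY=I-P_{\ker Y}$ and
$YZ=I-P_{\ker Y^*}$. Choose $a_k\to+\infty$ such that the entries
$T_{a_k+i,a_k+j}$ and $Z_{a_k+i,a_k+j}$ converge for all $i,j\in\Z$. Call the
resulting bounded operators $T'$ and $Z'$. Then $T'\in\Lim\cW$. Testing on
finitely supported vectors shows that $T'-z$ and its adjoint are bounded below by
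$g$. Hence $g(T',z)\ge g>\gamma$, and $\nu(T',z)=0$ by the definition of
$\gamma$. The entries of $P_{\ker Y^*}$ vanish at infinity and $Y$ is local, so
$(T'-z)Z'=I$.

On the half-line, $Q_a=I-\Pi_a$ has finite rank. Therefore
\[
\Tr([\Pi_a,Y]Z)=\Tr(Q_aZY)-\Tr(Q_aYZ)
=\Tr(Q_aP_{\ker Y^*})-\Tr(Q_aP_{\ker Y}).
\]
Along $a_k$ the right side tends to $-\ind Y$. The left side involves only the
entries within distance $b_0$ of the cut. It tends to
$\Tr([\Pi_0,T']Z')=\nu(T',z)=0$, by Proposition~\ref{prop.cauchy}.
\end{proof}

We next pass from Theorem~\ref{thm.afv} to a distance estimate. Estimates of this
type are classical in operator approximation \citep{Herrero1989}. We include the
argument because we need the exact constant.

\begin{lemma}\label{lm.half}
Let $\delta>\gamma$ and $T\in\Lim\cW$, and let $X$ be $T_+$ or $T_+^*$. There is
a finite-dimensional space $F$ of finitely supported vectors which contains
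$e_0,\dots,e_{b_0-1}$ and satisfies $\norm{(I-P_F)XP_F}<\delta$.
\end{lemma}

\begin{proof}
The design $\{W^*:W\in\cW\}$ has the same winding gap as $\cW$, so we may take
$X=T_+$. Fix $\gamma<\delta'<\delta$ and let
$\Lambda=\{z:m_e(X-z)<\delta'\}$. Choose a sequence $(z_j)$ in $\Lambda$ that
takes each value of a countable dense subset of $\Lambda$ infinitely often.

For each $j$ there is an infinite-dimensional subspace on which $X-z_j$ has norm
at most $\delta'$. We can therefore choose unit vectors $x_j$ in these subspaces,
one after another, so that the $x_j$ are mutually orthogonal and the residuals
$r_j=(X-z_j)x_j$ are mutually orthogonal. Each step imposes only finitely many
linear conditions. The operator $X'=X-\sum_jr_jx_j^*$ then satisfies
$\norm{X'-X}\le\delta'$ and $X'x_j=z_jx_j$.

If $z\in\Lambda$, then $m_e(X'-z)=0$ by density and continuity. So $X'-z$ is not
semi-Fredholm of negative index. If $z\notin\Lambda$, then $X-z$ has index zero by
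Lemma~\ref{lm.index}. For $0\le t<1$ the operator $X+t(X'-X)-z$ has
$m_e\ge(1-t)\delta'>0$, so it too is semi-Fredholm of index zero. If $X'-z$ is
semi-Fredholm, its index is then zero by local constancy.

Theorem~\ref{thm.afv} now applies to $X'$. It gives a finite-dimensional $F$
containing $F_0=\operatorname{span}(e_0,\dots,e_{b_0-1})$ with
$\norm{(I-P_F)X'P_F}<\delta-\delta'$. Hence $\norm{(I-P_F)XP_F}<\delta$. Finally,
approximate an orthonormal basis of $F\ominus F_0$ by finitely supported vectors
orthogonal to $F_0$. This changes $P_F$ arbitrarily little in norm, so the strict
inequality persists.
\end{proof}

\begin{lemma}\label{lm.finite}
For $\delta>\gamma$ there is an integer $\ell\ge b_0$ with the following
property. Let $W\in\cW$ have size at least $8\ell$, let $I$ be an arc of length at
least $2\ell$, and let $X$ be $W_I$ or $W_I^*$. Then there is a subspace $F$ with
\[
\operatorname{span}(e_0,\dots,e_{b_0-1})\subseteq F\subseteq
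\operatorname{span}(e_0,\dots,e_{\ell-1}),\qquad\norm{(I-P_F)XP_F}<\delta .
\]
\end{lemma}

\begin{proof}
Otherwise there is a counterexample for every $\ell$. Pass to a subsequence on
which the choice between $W_I$ and $W_I^*$ is constant and the matrices, centred
at the first site of $I$, converge entrywise to some $T\in\Lim\cW$.
Lemma~\ref{lm.half} gives a subspace $F$ for the corresponding choice of $T_+$ or
$T_+^*$. It is supported on the first $\ell_0$ sites, for some $\ell_0$. By
locality, $\norm{(I-P_F)XP_F}$ is a continuous function of the entries of $X$ on
the first $\ell_0+b_0$ sites. So the same $F$ works for all late members of the
subsequence, a contradiction.
\end{proof}

The following theorem can be seen as a finite and local counterpart of the
approximation of biquasitriangular operators by algebraic ones
\citep{Voiculescu1974}.

\begin{theorem}\label{thm.collapse}
For every $\delta>\gamma(\cW)$ there are integers $b$ and $D$ such that each
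$W\in\cW$ has a $(\delta,b)$-realization $A$ with spectral radius at most
$\lambda$ and $\deg A\le D$.
\end{theorem}

\begin{proof}
Fix $\gamma<\delta_1<\delta$ and take $\ell$ from Lemma~\ref{lm.finite} applied to
$\delta_1$. Let $\mathcal Z$ be a finite subset of the disc $|w|\le\lambda$ such
that every point of the disc is within $\delta-\delta_1$ of $\mathcal Z$. We prove
the theorem with $b=6\ell$ and $D=8\ell|\mathcal Z|$. If $W$ has size $n<8\ell$,
take $A=W$.

Otherwise let $q=\lfloor n/(4\ell)\rfloor\ge2$. Divide the ring into consecutive
arcs $I_1,\dots,I_{2q}$ of lengths between $2\ell$ and $3\ell$, with indices taken
modulo $2q$. Apply Lemma~\ref{lm.finite} to $W_{I_j}$ for odd $j$ and to
$W_{I_j}^*$ for even $j$. Let $F_j$ be the resulting subspace and let $F_j'$ be its
orthogonal complement among the vectors supported on $I_j$. Then
\begin{equation}\label{eq.blocks}
\big\|P_{F_j'}WP_{F_j}\big\|<\delta_1\quad(j\text{ odd}),\qquad
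\big\|P_{F_j}WP_{F_j'}\big\|<\delta_1\quad(j\text{ even}).
\end{equation}
Let $A_1$ be $W$ with the blocks in \eqref{eq.blocks} set to zero. They lie in
different arcs, so $\norm{A_1-W}<\delta_1$.

Regroup the state space as the orthogonal sum of the spaces
$\cK_j=F_j'\oplus F_{j+1}$, each of dimension at most $4\ell$. A link of $W$
between different arcs joins one of the last $b_0$ sites of some $I_j$ to one of
the first $b_0$ sites of $I_{j+1}$. The former sites lie in $F_j'$ and the latter
in $F_{j+1}$. So every such link is internal to $\cK_j$. The only blocks of $A_1$
between different spaces $\cK_j$ are therefore the following:
\begin{itemize}
\item for odd $j$, the block from $F_j'\subseteq\cK_j$ to
$F_j\subseteq\cK_{j-1}$;
\item for even $j$, the block from $F_j\subseteq\cK_{j-1}$ to
$F_j'\subseteq\cK_j$.
\end{itemize}
All of them lead from an odd index to an even one. Writing $W^{(j)}$ for the
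compression of $W$ to $\cK_j$, we obtain
\[
A_1=\begin{bmatrix}\bigoplus_{j\text{ even}}W^{(j)}&*\\[2pt]
0&\bigoplus_{j\text{ odd}}W^{(j)}\end{bmatrix}.
\]

Put each $W^{(j)}$ in Schur form and move each diagonal entry to a nearest point
of $\mathcal Z$. This changes $A_1$ by at most $\delta-\delta_1$. Call the result
$A$. Then $\norm{A-W}\le\delta$, and the spectrum of $A$ lies in $\mathcal Z$.
Every change took place within two adjacent arcs, so $A$ is $6\ell$-local. Let
$f(w)=\prod_{\zeta\in\mathcal Z}(w-\zeta)$. The polynomial $f^{4\ell}$ annihilates
each modified $W^{(j)}$, hence both diagonal blocks of $A$. Therefore
$f(A)^{8\ell}=0$.
\end{proof}

\section{The Exact Tolerance and the Optimality of Cycles}

We can now combine the two directions.

\begin{theorem}\label{thm.main}
Let $\cW$ be a design.
\begin{enumerate}
\item If $0\le\delta<\gamma(\cW)$, then $\cW$ is universal with tolerance
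$\delta$.
\item If $\delta>\gamma(\cW)$, there are $b$ and $D$ such that each $W\in\cW$ has
a $(\delta,b)$-realization $A$, of spectral radius at most $\lambda$, with the
following property. For every complex input vector $\Bv$ and every readout $h$,
continuous or not, some scalar input stream bounded by $M$ gives
\[
\norm{h(\Bx_0)-(c_0,c_{-1},\dots,c_{-D})}\ge M .
\]
If also $\lambda+\delta<1$, then $\cW$ is not universal with tolerance $\delta$.
\end{enumerate}
In particular, $\cW$ is universal with some positive tolerance if and only if one
of its limits has a nonzero winding number at some point outside its spectrum.
\end{theorem}

\begin{proof}
(1) Choose $T\in\Lim\cW$ and $z$ with $\nu(T,z)\ne0$ and $g(T,z)>\delta$. Put
$g=(g(T,z)-\delta)/2$. By Lemma~\ref{lm.stable}, $|z|+g(T,z)\le\lambda$. In
Definition~\ref{def.tol} we may assume that $\mu\ge\lambda$. Take $K'$ from
Theorem~\ref{thm.arc} and an integer $\ell\ge\max(12b,K'/\eta)$. Since $T$ is a
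limit, there are $W\in\cW$ and an arc $I$ of length $\ell$ with
$\norm{W_I-T_I}\le g$.

Let $A$ be a $(\delta,b)$-realization of $W$ with $\norm A\le\mu$. Set
$B=T+(A_I-T_I)$, where the difference is extended by zero outside the arc. Then
$B$ is $b$-local, $B_I=A_I$ and $\norm{B-T}\le\delta+g$. Lemma~\ref{lm.stable}
gives $g(B,z)\ge g$ and $\nu(B,z)\ne0$. Also $\norm B\le2\lambda$. Thus $I$ is a
$(z,g)$-winding arc of $A$, and Theorem~\ref{thm.arc} applies.

(2) Take $A$ from Theorem~\ref{thm.collapse}. The vectors
$\Bv,A\Bv,\dots,A^D\Bv$ are linearly dependent. Write
$\sum_{j=0}^Dc_{-j}A^j\Bv=0$ with $\max_j|c_{-j}|=M$, and set all earlier inputs to
zero. The streams $c$ and $-c$ both give $\Bx_0=0$, while their targets are at
distance at least $2M$. The readout errs by at least $M$ on one of them. The
target is itself a linear reservoir system, namely a delay line with weights
$1/2$ and a rescaling readout. Since $\norm A\le\lambda+\delta$, the last claim
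of (2) follows by taking $\mu=\lambda+\delta$.

The final statement follows from (1) and (2), since small $\delta$ satisfy
$\lambda+\delta<1$.
\end{proof}

\begin{corollary}\label{cor.scr}
Let $0\le\delta<\lambda<1$, $b\ge1$ and $0<\mu<1$. For every linear reservoir
system $R=(W_0,V_0,h)$ and all $\epsilon,M>0$ there is $K''$ with the following
property. If $n\ge24b$ and $A$ is any $(\delta,b)$-realization of $\lambda P_n$
with $\norm A\le\mu$, then with probability at least $1-K''/n$ over the input
signs, $(A,V,h\circ C)$ is $\epsilon$-close to $R$ for some linear map $C$.
Moreover, $\E\,\kappa(A,\Bv)\ge\lfloor n/2\rfloor/(12b)$.
\end{corollary}

\begin{proof}
The only limit of the SCR design is $T=\lambda S$. It has $g(T,0)=\lambda$ and
$\nu(T,0)=1$. On an arc $I$ of length $\lfloor n/2\rfloor$ we have
$(\lambda P_n)_I=T_I$. The operator $B=T+(A_I-T_I)$ makes $I$ a
$(0,\lambda-\delta)$-winding arc of $A$. Apply Theorem~\ref{thm.arc} and
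Proposition~\ref{prop.memory}.
\end{proof}

\begin{remark}
Some restriction on the range of the errors is necessary. For $\delta>0$, round
the eigenvalues of $\lambda P_n$ to $\lceil\pi\lambda/\delta\rceil$ equally spaced
points of the circle $|w|=\lambda$. This is an error of norm at most $\delta$, and
it leaves a normal matrix whose minimal polynomial has bounded degree.
\end{remark}

The cycle is extremal, and the extremal designs are rigid.

\begin{theorem}\label{thm.optimal}
Every design of norm at most $\lambda$ has $\gamma(\cW)\le\lambda$. Equality holds
if and only if $\cW$ has a limit $\lambda U$ with $U$ unitary and
$\nu(U,0)\neq0$. If all weights of the design are nonnegative, such a $U$ is a
permutation matrix, and the numbers of its links that cross a cut in the two
directions are different. In particular it has an infinite orbit.
\end{theorem}

\begin{proof}
The inequality follows from Lemma~\ref{lm.stable}. A limit $\lambda U$ as stated
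has gap $\lambda$ at $0$, so it gives equality.

Conversely, suppose that $g(T_k,z_k)\to\lambda$ and $\nu(T_k,z_k)\neq0$. Then
$z_k\to0$ by Lemma~\ref{lm.stable}. Along a subsequence, $T_k\to T\in\Lim\cW$
entrywise. By uniform locality, $T_k$ and $T_k^*$ converge strongly. So $T$ and
$T^*$ are bounded below by $\lambda$. As $\norm T\le\lambda$, the operator
$U=T/\lambda$ is unitary. The resolvents $(T_k-z_k)^{-1}$ are uniformly bounded,
so they converge strongly to $T^{-1}$. Proposition~\ref{prop.cauchy} shows that
the nonzero integers $\nu(T_k,z_k)$ converge to $\nu(T,0)=\nu(U,0)$.

If $U$ has nonnegative entries, its orthogonal columns have disjoint supports,
and so do its rows. Hence $U$ is a permutation matrix. With $\Pi=\Pi_0$,
\[
\nu(U,0)=\Tr([\Pi,U]U^*)=\hs{\Pi U(I-\Pi)}^2-\hs{(I-\Pi)U\Pi}^2 .
\]
This is the number of links crossing the cut forwards minus the number crossing
backwards. A finite orbit crosses equally often in both directions, so some orbit
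is infinite.
\end{proof}

\begin{example}\label{ex.symbol}
Consider a translation-invariant design $\{a(P_n)\}_n$, where $a$ is a Laurent
polynomial with $|a|\le\lambda$ on the unit circle $\mathbb T$. Its only limit is
the normal operator $a(S)$. By the index theorem for Toeplitz operators,
\[
\gamma=\sup\{\operatorname{dist}(z,a(\mathbb T)):\ z\notin a(\mathbb T),
\text{ and the curve $a|_{\mathbb T}$ winds around }z\}.
\]
The leaky cycle $(1-\alpha)I+\alpha\lambda P_n$, $0<\alpha\le1$, has
$\gamma=\alpha\lambda$. The two-way ring $rP_n+r'P_n^*$, with $r,r'\ge0$ and
$r+r'<1$, has an ellipse as its curve, and $\gamma=|r-r'|$. Opening this ring at
one point adds only limits with an uncrossed cut, and these have $\nu=0$ by
\eqref{eq.cauchy}. So the delay lines of \citet{Rodan2011}, with or without
backward links, also have $\gamma=|r-r'|$.
\end{example}

\begin{example}
If every $W\in\cW$ is reciprocal, $W=W^\top$, then the kernel and cokernel of
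$T_+-z$ have equal dimension. If every $W$ is Hermitian, then $T_+-z$ is normal.
If every $W$ is diagonal, or block diagonal with blocks of bounded size on
consecutive sites, then every limit has an uncrossed cut. In all these cases
$\gamma=0$, however the weights vary from site to site.
\end{example}

\begin{example}
The layout matters as well as the graph. Interleave the two cycles of a Twin SCR
\citep{LFT2024} on the even and odd sites of a ring of even size. If they run in
the same direction, then $W=\lambda P_n^2$ and $\gamma=\lambda$. If they run in
opposite directions, every limit is $\lambda$ times a permutation with zero net
flow. Its spectrum is the circle $|w|=\lambda$, and $\nu=0$ on both sides of that
circle. So $\gamma=0$. The same holds for a single cycle folded flat,
\[
0\to2\to\dots\to n-2\to n-1\to n-3\to\dots\to1\to0,
\]
whose further limits have an uncrossed cut. Arbitrarily weak crosstalk of
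suitable bounded range can then destroy universality.
\end{example}

\section{Summary and Universality in the Space of Fading Memory Filters}

So far the targets have been linear reservoir systems. \citet[Corollary
11]{GO2018a} proved that every causal, time-invariant fading memory filter on
uniformly bounded real inputs is a uniform limit of contractive linear reservoir
systems with polynomial readouts. If $h$ is a polynomial and $C$ is linear, then
$h\circ C$ is a polynomial of no larger degree. Applying Theorem~\ref{thm.main} to
such an approximant gives the following.

\begin{theorem}
Let $\cW$ be a design and $0\le\delta<\gamma(\cW)$. Let $\mathcal F$ be a causal,
time-invariant fading memory filter on uniformly bounded real inputs, and let
$\epsilon,\eta>0$, $b\ge b_0$ and $\mu<1$. There is $W\in\cW$ such that each
$(\delta,b)$-realization of $W$ with norm at most $\mu$, given independent random
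input signs, approximates $\mathcal F$ uniformly within $\epsilon$ with a
polynomial readout, with probability at least $1-\eta$. For the SCR design this
holds for every $\delta<\lambda$ and every sufficiently large $W=\lambda P_n$.
\end{theorem}

Above the threshold, part (2) of Theorem~\ref{thm.main} shows that some
realizations fail already on a finite delay line.

\section{Conclusion}

For linear reservoirs with finite-range couplings on a ring, the tolerance of
universality to static finite-range errors is the winding gap of the design. This
separates architectures that ideal universality theorems treat alike. Diagonal
and reciprocal couplings have no guaranteed tolerance. A one-way cycle tolerates
all local errors smaller than its own weight, provided that the device stays
uniformly contractive, and no coupling of the same norm tolerates more. Exact
equality of the cycle weights is therefore not needed. What matters is the net
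one-way flow around the ring.

The negative result concerns worst-case complex errors. It does not say that
typical random errors are harmful, and it gives no explicit bound on the range
required. We have not treated the boundary case $\delta=\gamma$, errors that
drift after training or depend on the input signs, or nonlinear state updates. A
natural next question is the corresponding criterion for two-dimensional layouts,
where further topological invariants are available.

\end{document}
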